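# The Limits of Smooth Learning within a Markovian Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player chooses between two actions whose payoffs are driven by an unknown ergodic Markov chain with an unknown, finite number of states. She observes both payoffs but, as in Rivas (2007), remembers only her current mixed strategy. We compare her with a player who knows the chain and remembers all past payoffs. For every finite set of possible payoffs, we determine the exact minimax long-run loss of the rules that are Hölder continuous in the strategy with exponent α and any constant. When one action pays 1 and the other 0 in each period, the loss is 1/2 − H₂⁻¹(log(1/α)) for α ≥ 1/2, where H₂ is the binary entropy, and zero for α ≤ 1/2. In this case every Lipschitz rule does essentially no better than a coin toss in some almost perfectly predictable environment. The lower bound still holds if the player has a clock and finitely many extra bounded real variables, updated in a uniformly α-Hölder way.

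JEL Classification Numbers: C73, D83.

Keywords: Adaptive Learning, Markov Chains, Limited Memory, Entropy, Universal Prediction.

## 1 Introduction

Work on adaptive learning under Markovian payoffs has mostly asked whether a rule finds the action that is best on average. Rustichini (1999) answers this question for linear and exponential procedures. Rivas (2007) defines a class of rules in which the current mixed strategy is the player's only memory, and studies two of them. He finds that the Stochastic Best Response leads to a form of probability matching, and that the Replicator Dynamics can settle on the worse action.

In this paper we ask how well any rule in that class can do. Think of a shop that stocks one of two goods each morning and learns each evening what both would have earned. If demand is serially correlated, stocking the good that sells best on average may be a poor policy, because past sales help to predict today's. We want to know how much of the value of this information the shop can collect if it only ever adjusts yesterday's stocking probabilities.

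A real number can store an entire history, so the restriction on memory is weak by itself. What matters is how sensitive the rule is to the current strategy. We measure sensitivity by the Hölder exponent α of the update. The usual rules are Lipschitz, so they have α = 1.

Fix a finite set of possible payoffs. Let R(β) be the largest value of a signal about today's payoffs, among signals that leave those payoffs with conditional entropy at least β. We prove two results.

First, for every α-Hölder rule there is an environment in which past payoffs are worth almost R(log(1/α)) per period, and the rule collects almost none of this. Rules with finitely many monotone pieces, continuous or not, obey the same bound as Lipschitz rules.

Second, the bound is exact. For each ε > 0 we construct one α-Hölder rule that loses at most R(log(1/α)) + ε, in every environment and from every initial strategy. It also earns at least the payoff of the best action, less ε. With K possible payoff profiles, the minimax loss is zero once α ≤ 1/K.

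With unrestricted memory, no long-run loss is necessary (Feder et al. (1992), Algoet (1994)). Lower bounds are known for players with finitely many memory states or a finite window of observations. Our player has infinitely many memory states and an unbounded window. To our knowledge, neither the threshold in the exponent nor the formula for the loss has appeared before. Section 5 discusses the closest work and the ideas we borrow.

Section 2 sets out the model and Section 3 the classes of rules. Section 4 states and explains the results. Section 5 contains an extension and the comparison with earlier work, and Section 6 concludes. The main proofs are in the Appendix.

## 2 The Model

Fix a finite set $X\subset[0,1]^2$ of *payoff profiles*, with $K=|X|\ge2$. Under profile $x$, action $i\in\{1,2\}$ pays $\pi_i(x)$. Write $d(x)=\pi_2(x)-\pi_1(x)$.

An *environment* is a stationary, irreducible and aperiodic Markov chain $(s_t)_{t\in\mathbb Z}$ with finitely many states, together with a profile in $X$ for each state. The profile in period $t$ is $x_t$. There is no bound on the number of states.

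A strategy $z\in[0,1]$ is the probability of playing action 2. Its payoff is
$$u(z,x)=\pi_1(x)+z\,d(x).$$
For a distribution $p$ on $X$, let $u(z,p)=\sum_xp(x)u(z,x)$ and $v(p)=\max\{u(0,p),u(1,p)\}$.

In each period $t\ge1$ the player draws an action $a_t$ from her strategy $z_t$, using fresh randomness that is independent of nature. She observes $x_t$, that is, both her own payoff and the foregone one. She then moves to
$$z_{t+1}=b(z_t,a_t,x_t).$$
The function $b$ is a *learning rule*, as in Rivas (2007, Section 2). Its long-run payoff is
$$U(b,z_1)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^TE\,u(z_t,x_t).$$

Let $p_t^l$ be the conditional law of $x_t$ given the previous $l$ profiles, and let $V_l=E\,v(p_t^l)$. By Jensen's inequality $V_l$ is nondecreasing in $l$. We use two benchmarks.

- $V_0$ is the payoff of the best action. This is the benchmark in Rivas (2007).
- $V=\lim_lV_l$ is the long-run payoff of a player who knows the environment and remembers all past payoffs. She does not observe the state.

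The *loss* of a rule is $V-U(b,z_1)$.

Our leading example is the *guessing problem*, $X=\{(1,0),(0,1)\}$. Here the player earns 1 when she guesses which action wins.

## 3 The Learning Rules

### 3.1 Hölder Rules

Let $0<\alpha\le1$. A rule is *α-Hölder* if there is a constant $C$ such that
$$|b(z,a,x)-b(z',a,x)|\le C|z-z'|^\alpha\qquad\text{for all }z,z',a,x.$$
It may depend on payoffs in any way.

The Stochastic Best Response and the rule of Börgers et al. (2004) are affine in $z$. The Replicator Dynamics is $z+z(1-z)d(x)$. Rustichini's exponential procedure under full information is $ze^{d(x)}/(1-z+ze^{d(x)})$. All of these have $\alpha=1$, whatever the speed of learning.

### 3.2 Piecewise Monotone Rules

A rule is *piecewise monotone* if, for each $(a,x)$, we can partition $[0,1]$ into finitely many intervals on which $b(\cdot,a,x)$ is monotone. Single points count as intervals. This class allows thresholds, jumps and infinite slopes.

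## 4 Results

Logarithms are natural and $H$ denotes Shannon entropy. Let $(A,Y)$ be a random pair with values in $\{1,2\}\times X$. We read $A$ as a recommended action and $Y$ as the payoff profile. The gain from following the recommendation is
$$G(A,Y)=E\,\pi_A(Y)-\max_iE\,\pi_i(Y).$$
For $0\le\beta\le\log K$ define
$$R(\beta)=\max\{G(A,Y):\ H(Y\mid A)\ge\beta\},\tag{1}$$
where the maximum is over all joint laws. At $\beta=\log K$ the constraint makes $A$ and $Y$ independent, so $R(\log K)=0$. We set $R(\beta)=0$ for larger $\beta$.

### 4.1 The Lower Bound

**Proposition 1.** *Suppose that $b$ is α-Hölder and $\beta=\log(1/\alpha)$, or that $b$ is piecewise monotone and $\beta=0$. For every $\varepsilon>0$ there are an environment and an integer $n$ such that*
$$V\ge V_0+R(\beta)-\varepsilon,$$
*while*
$$E\,u(z_t,x_t)\le V_0+\varepsilon\qquad\text{for all }t>n\text{ and all }z_1\in[0,1].$$
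*The state of this environment is a fixed number of the most recent payoff profiles.*

The failure therefore does not come from hidden states. Nor does it help to choose $z_1$ with knowledge of the environment.

The idea of the proof is a comparison of two growth rates. If two strategies agree in their first $L$ digits, then after one update they agree in about $\alpha L$ digits. Hence play $n$ periods ahead depends on only about $\alpha^{-n}$ digits of today's strategy. Meanwhile, an environment with entropy $h$ per period has about $e^{hn}$ likely continuations of length $n$. We assign the right action after each continuation at random. If $e^h>1/\alpha$, the digits that can reach the player in time are too few to describe these assignments.

### 4.2 A Rule that Meets the Bound

**Proposition 2.** *For every $\alpha\in(0,1]$ and $\varepsilon>0$ there is an α-Hölder rule $b$ such that, in every environment and for every $z_1\in[0,1]$,*
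$$U(b,z_1)\ge\max\{V_0,\ V-R(\log(1/\alpha))\}-\varepsilon.$$

For $\alpha<1$ the construction has four steps. Take $\beta$ slightly below $\min\{\log(1/\alpha),\log K\}$.

1. To each forecasting model we attach an adviser. The adviser best responds to the model, but retreats to a fixed safe strategy when recent payoffs have been surprising at a rate above $\beta$. The advice then differs from the safe strategy after only about $e^{\beta k}$ of the continuations of length $k$. If the model is accurate, retreats occur at times of high entropy, and they cost at most about $R(\beta)$.
2. We combine all the advisers so that the plan for the next $k$ periods always has a description of about $e^{\beta k}$ digits.
3. We write these descriptions into the digits of the strategy, with the near future first. Moving forward one period is then an α-Hölder map.
4. We use the randomness of the player's own action to bring every initial strategy to a valid code.

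### 4.3 The Minimax Loss

Propositions 1 and 2 immediately give our main result.

**Proposition 3.** *For every finite $X$, every $\alpha\in(0,1]$ and every $z_1\in[0,1]$,*
$$\inf_{b\ \alpha\text{-Hölder}}\ \ \sup_{\text{environments}}\ \big(V-U(b,z_1)\big)=R(\log(1/\alpha)).$$

Let $H_2(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$, and let $H_2^{-1}$ be its inverse with values in $[0,1/2]$.

**Corollary 1.** *In the guessing problem the minimax loss is $\frac12-H_2^{-1}(\log(1/\alpha))$ for $\alpha\ge1/2$. It is zero if and only if $\alpha\le1/2$.*

*Proof.* Identify $Y$ with the winning action and let $\theta=P(A\ne Y)$. Then $G\le\frac12-\theta$ and $H(Y\mid A)\le H_2(\theta)$. Both are equalities when $A$ is uniform and the event $\{A\neq Y\}$ is independent of $A$. □

| $\alpha$ | 1 | 0.9 | 0.8 | 0.7 | 0.6 | ≤ 0.5 |
|---|---|---|---|---|---|---|
| Minimax loss | 0.50 | 0.48 | 0.44 | 0.39 | 0.29 | 0 |

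For each rule named in Section 3.1, Proposition 1 gives a guessing problem in which the informed player is right at least 99% of the time, while the rule is right at most 51% of the time.

If payoffs are unrestricted, no positive exponent is small enough.

**Corollary 2.** *Let $b$ be defined for all profiles in $[0,1]^2$. Suppose that, for some $\alpha>0$, each map $b(\cdot,a,x)$ is α-Hölder. Then the supremum of its loss over environments with payoffs in $[0,1]^2$ is at least $1/2$. Tossing a fair coin never loses more than $1/2$.*

*Proof.* Let $X$ consist of $\lceil1/\alpha\rceil$ points near $(1,0)$ and as many near $(0,1)$. Let $A$ be uniform, and let $Y$ be uniform on the group that favors $A$. Then $H(Y\mid A)\ge\log(1/\alpha)$, and $G$ is arbitrarily close to $1/2$. Now apply Proposition 1. The last claim holds because $v(p)-u(\frac12,p)\le\frac12$ for all $p$. □

## 5 Discussion

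### 5.1 More Memory and Changing Learning Speeds

One might expect a few extra statistics, or a learning speed that falls over time, to remove the loss. Suppose that the player has a memory $m_t\in[0,1]^D$, plays $z_t=\psi_t(m_t)$, and updates by $m_{t+1}=b_t(m_t,a_t,x_t)$. Define $U$ as before.

**Proposition 4.** *Suppose that $D$ is finite and that all the maps $\psi_t$ and $b_t(\cdot,a,x)$ are α-Hölder with a common constant. For every $\varepsilon>0$ there is an environment in which $V-U\ge R(\log(1/\alpha))-\varepsilon$ for every initial memory.*

Thus the minimax loss is the same as when the strategy is the only memory.

The rule of Proposition 2 uses the player's own action only to reach a valid code. If the initial strategy may be chosen together with the rule, the minimax loss is also unchanged for rules that ignore the action played.

### 5.2 Relating the Results to Rustichini (1999) and Rivas (2007)

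The two rules in Rivas (2007) can fall short of $V_0$. A Lipschitz rule can repair this, as Rustichini's exponential procedure shows. Proposition 1 says that this is the limit of what such rules can guarantee. Each of them earns at most about $V_0$ in some environment where $V-V_0$ is nearly as large as the payoff set permits. That environment depends on the rule and has many states. We make no claim about a class of environments with a fixed number of states.

### 5.3 Bounded Memory and Prediction

Hellman and Cover (1970) and Monte and Said (2014) study decision makers with finitely many memory states. Sharan et al. (2018) determine how long a window of observations is needed to predict a hidden Markov chain.

Closest to our lower bound are Marzen et al. (2023). They use large random sources as test cases and bound the error of finite-window predictors through Fano's inequality. They also find numerically that recurrent networks predict such sources poorly. Proposition 4 proves a worst-case bound for every fixed Lipschitz recurrent predictor with a bounded state, even with infinite precision. Hutter et al. (2021) use covering numbers for a different question, the approximation of dynamical systems by recurrent networks.

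Neyman and Okada (2009) link the exponential growth rate of a player's strategy set to an entropy-constrained value. In our problem the relevant growth is doubly exponential, and the entropy constraint falls on nature.

Several of our tools are borrowed. Counting what a machine can consult in $n$ steps goes back to Rabin (1963), and Moore (1998) obtains related limits for real-time analog computers. Storing data in a Cantor set follows Siegelmann and Sontag (1995). Our measure of surprise is a windowed version of the statistic of Page (1954). Advisers are combined by the gradient rule of Zinkevich (2003).

## 6 Conclusions

When the strategy is the player's only memory, the worst-case loss is governed by how fast information can be retrieved from it. An α-Hölder rule can keep up with entropy $\log(1/\alpha)$ per period, and formula (1) prices what it must give up.

Our rule is meant to locate this boundary rather than to describe behavior. It needs exact arithmetic, and its Hölder constant depends on ε and can be very large. We have not determined the minimax loss for a given constant, or when foregone payoffs are not observed.

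## References

1. Algoet, P. (1994): "The Strong Law of Large Numbers for Sequential Decisions under Uncertainty". *IEEE Transactions on Information Theory* 40, 609-633.
2. Börgers, T., Morales, A. & Sarin, R. (2004): "Expedient and Monotone Learning Rules". *Econometrica* 72, 383-405.
3. Feder, M., Merhav, N. & Gutman, M. (1992): "Universal Prediction of Individual Sequences". *IEEE Transactions on Information Theory* 38, 1258-1270.
4. Hellman, M. & Cover, T. (1970): "Learning with Finite Memory". *Annals of Mathematical Statistics* 41, 765-782.
5. Hoeffding, W. (1963): "Probability Inequalities for Sums of Bounded Random Variables". *Journal of the American Statistical Association* 58, 13-30.
6. Hutter, C., Gül, R. & Bölcskei, H. (2021): "Metric Entropy Limits on Recurrent Neural Network Learning of Linear Dynamical Systems". arXiv:2105.02556.
7. Marzen, S., Riechers, P. & Crutchfield, J. (2023): "Complexity-calibrated Benchmarks for Machine Learning Reveal When Next-Generation Reservoir Computer Predictions Succeed and Mislead". arXiv:2303.14553.
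8. Monte, D. & Said, M. (2014): "The Value of (Bounded) Memory in a Changing World". *Economic Theory* 56, 59-82.
9. Moore, C. (1998): "Dynamical Recognizers: Real-Time Language Recognition by Analog Computers". *Theoretical Computer Science* 201, 99-136.
10. Neyman, A. & Okada, D. (2009): "Growth of Strategy Sets, Entropy, and Nonstationary Bounded Recall". *Games and Economic Behavior* 66, 404-425.
11. Page, E. (1954): "Continuous Inspection Schemes". *Biometrika* 41, 100-115.
12. Rabin, M. (1963): "Real Time Computation". *Israel Journal of Mathematics* 1, 203-211.
13. Rivas, J. (2007): "Learning within a Markovian Environment". Working paper, European University Institute.
14. Rustichini, A. (1999): "Optimal Properties of Stimulus-Response Learning Models". *Games and Economic Behavior* 29, 244-273.
15. Sharan, V., Kakade, S., Liang, P. & Valiant, G. (2018): "Prediction with a Short Memory". *Proceedings of STOC 2018*. arXiv:1612.02526.
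16. Siegelmann, H. & Sontag, E. (1995): "On the Computational Power of Neural Nets". *Journal of Computer and System Sciences* 50, 132-150.
17. Zinkevich, M. (2003): "Online Convex Programming and Generalized Infinitesimal Gradient Ascent". *Proceedings of ICML 2003*, 928-936.

## Appendix

A *word* is a finite sequence of profiles. The length of $w$ is $|w|$, and the empty word is $\emptyset$.

### Proof of Proposition 1

For $w\in X^k$, let $\sigma_z(w)$ be the expected strategy of a player who starts at $z$ and then sees $w$. The expectation is over her own actions. Let $N_k(\delta)$ be the smallest size of a set of functions $X^k\to[0,1]$ such that every $\sigma_z$ is uniformly within $\delta$ of one of them. We call a smallest such set a *net*.

**Lemma 1.** *Under either hypothesis of Proposition 1, $\log N_k(\delta)=O(ke^{\beta k})$ for each $\delta\in(0,1)$.*

*Proof.* Let $\delta_1=\delta/(k+1)$. Call $z$ and $z'$ *close* if every sequence of at most $k$ pairs $(a,x)$ takes them to strategies within $\delta_1$ of each other.

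Let two players start at close points, see the same word, and draw their actions from the same uniform variables. The probability that their actions ever differ in $k$ periods is at most $k\delta_1$. Hence $|\sigma_z(w)-\sigma_{z'}(w)|\le\delta$. It suffices to partition $[0,1]$ into few sets of mutually close points.

Suppose that $b$ is α-Hölder with constant $C\ge1$. By induction, a distance $r\le1$ becomes at most $C^jr^{\alpha^j}\le C^kr^{\alpha^k}$ after $j\le k$ steps. So we may use intervals of length $r=(\delta_1C^{-k})^{\alpha^{-k}}$, and $\log\lceil1/r\rceil=O(k\alpha^{-k})$.

Suppose instead that each $b(\cdot,a,x)$ has at most $\ell$ monotone pieces. A composition of at most $k$ such maps has at most $\ell^k$ monotone pieces. Each piece splits into at most $1+1/\delta_1$ intervals on which the composition varies by at most $\delta_1$. There are at most $(2K)^{k+1}$ compositions. The common refinement of their partitions has at most $(2K)^{k+1}\ell^k(1+1/\delta_1)=e^{O(k)}$ intervals. □

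If $\beta\ge\log K$, independent uniform profiles prove the proposition. Assume from now on that $\beta<\log K$, and fix $\delta\in(0,1)$ with $6\delta\le\varepsilon$.

**Parameters.** Conditional entropy is concave in the joint law. Mixing a maximizer in (1) with a little of the uniform law therefore gives a pair $(A,Y)$ of full support with
$$h:=H(Y\mid A)>\beta,\qquad G(A,Y)\ge R(\beta)-\delta.$$
Let $p_a$ be the law of $Y$ given $A=a$, and let $\bar p$ be the law of $Y$. Choose $0<p_-\le p_+<1$ with $p_-\le p_a(y)\le p_+$ for all $a,y$. Fix $\beta'\in(\beta,h)$.

For $\kappa>0$ let $\mu(a)=\sum_yp_a(y)^{1+\kappa}\in(0,1]$. Then $E\mu(A)=1-\kappa h+O(\kappa^2)$. So we can fix a small $\kappa$ and a number $\Lambda$ with
$$E\mu(A)<\Lambda<e^{-\kappa\beta'},\qquad\rho:=p_+(p_+/p_-)^\kappa<1.$$

**The environment.** Let $n$ be large. The states are the words $c\in X^{2n}$. Write $c*w$ for the last $2n$ letters of $cw$. Give each state a label $\phi(c)\in\{1,2\}$. From state $c$, nature draws the next profile $y$ from $p_{\phi(c)}$ and moves to $c*y$. This chain is irreducible and aperiodic. Let $P_c(w)$ be the probability that the next profiles from $c$ form the word $w$.

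Call $c$ *regular* if the states $c*w$ with $|w|\le n$ are all distinct. If two of them coincide, the two words have lengths that differ by some $j\in\{1,\dots,n\}$. Comparing letters gives $c_l=c_{l-j}$ for all $n<l\le2n$. Given the earlier letters, each of these equalities has probability at most $p_+$. So, for any labels, the irregular states have stationary probability at most $np_+^n$. This is at most $\delta$ for large $n$.

Call $w\in X^n$ *light* for $c$ if $P_c(w)\le e^{-\beta'n}$. Let $S_k=\sum_{w\in X^k}P_c(w)^{1+\kappa}$ and $n_0=\lceil\sqrt n\rceil$. Fix a net of size $N_n(\delta)$. It does not depend on the labels.

**Lemma 2.** *Draw the labels independently with the law of $A$. With probability tending to 1 as $n\to\infty$, every regular $c$ satisfies the following.*

1. $\big|\sum_{w\in X^n}P_c(w)\mathbf 1\{\phi(c*w)=2\}-P(A=2)\big|\le\delta$.
2. $S_{k+1}\le\Lambda S_k$ *for* $n_0\le k<n$.
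3. $\sum_{w\text{ light}}P_c(w)\,u(\tau(w),p_{\phi(c*w)})\le v(\bar p)+\delta$ *for every $\tau$ in the net.*

*Proof.* Fix a regular $c$ and $k\le n$. Condition on the labels of the states $c*w$ with $|w|<k$. This fixes $P_c$ on $X^k$. By regularity, the labels $\phi(c*w)$ with $w\in X^k$ remain independent copies of $A$.

Take weights $0\le\omega_w\le\bar\omega$ with sum at most 1, and functions $f_w:\{1,2\}\to[0,1]$, all fixed by the conditioning. Since $\sum_w\omega_w^2\le\bar\omega$, the inequality of Hoeffding (1963) gives
$$P\Big(\Big|\sum_w\omega_w\big[f_w(\phi(c*w))-Ef_w(A)\big]\Big|>\eta\Big)\le2e^{-2\eta^2/\bar\omega}.$$

For part 1, take $k=n$, $\omega_w=P_c(w)\le p_+^n$ and $f_w(a)=\mathbf 1\{a=2\}$.

For part 2, take $\omega_w=P_c(w)^{1+\kappa}/S_k$ and $f_w=\mu$. Then $\sum_w\omega_w\mu(\phi(c*w))=S_{k+1}/S_k$. Since $S_k\ge p_-^{\kappa k}$, the weights are at most $\rho^k$.

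For part 3, take $k=n$, with $\omega_w=P_c(w)$ on light words and zero elsewhere. Take $f_w(a)=u(\tau(w),p_a)$, so that $Ef_w(A)=u(\tau(w),\bar p)\le v(\bar p)$.

The probability of any failure is thus at most
$$2K^{2n}\Big[\exp(-2\delta^2p_+^{-n})+n\exp\big(-2(\Lambda-E\mu(A))^2\rho^{-n_0}\big)+N_n(\delta)\exp(-2\delta^2e^{\beta'n})\Big].$$
This tends to zero by Lemma 1, because $\beta'>\beta$. □

Fix labels with these three properties. By part 2 and $S_{n_0}\le1$, for regular $c$ and large $n$,
$$\sum_{w\in X^n\text{ not light}}P_c(w)\le e^{\kappa\beta'n}S_n\le\Lambda^{-n_0}(\Lambda e^{\kappa\beta'})^n\le\delta.$$

Let $t\ge1$, and condition on $s_{t-1}=c$ and $z_t=z$. By the Markov property, the expected payoff in period $t+n$ is
$$\sum_{w\in X^n}P_c(w)\,u(\sigma_z(w),p_{\phi(c*w)}).$$
For regular $c$ this is at most $v(\bar p)+3\delta$: replace $\sigma_z$ by a member of the net, remove the words that are not light, and use part 3. Including the irregular states gives
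$$E\,u(z_{t+n},x_{t+n})\le v(\bar p)+4\delta.\tag{2}$$

By part 1 and stationarity, the stationary probability of label 2 is within $2\delta$ of $P(A=2)$. So the laws of $(\phi(s_{t-1}),x_t)$ and $(A,Y)$ are within $2\delta$ in total variation. Since $s_{t-1}$ consists of the previous $2n$ profiles,
$$|V_0-v(\bar p)|\le2\delta,\qquad V\ge V_{2n}\ge E\,\pi_A(Y)-2\delta.\tag{3}$$
Hence $V-V_0\ge R(\beta)-5\delta$, and the payoff in (2) is at most $V_0+6\delta$. □

### Proof of Proposition 2

Write $[y]$ for the point of $[0,1]$ nearest to $y$. Suppose that $\omega_1\in[0,1]$ and $\omega_{t+1}=[\omega_t+\eta g_t]$, with $|g_t|\le1$. For $y\in\{0,1\}$,
$$(\omega_{t+1}-y)^2\le(\omega_t-y)^2-2\eta(y-\omega_t)g_t+\eta^2.$$
Summing over any $T$ consecutive periods gives the standard bound
$$\sum_t(y-\omega_t)g_t\le\frac1{2\eta}+\frac{\eta T}2.\tag{4}$$

For $\alpha=1$, take $b(z,a,x)=[z+\varepsilon d(x)]$. By (4), $U\ge V_0-\varepsilon$. If $A$ is a best response to $p_t^l$, then $V_l-V_0=G(A,x_t)\le R(0)$. So $V_0\ge V-R(0)$, which settles this case. From now on $\alpha<1$.

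**Lemma 3.** *The function $R$ is continuous. For each $\beta\in(0,\log K)$ there are $\lambda\ge0$ and $z^*\in[0,1]$ such that, for every distribution $p$ on $X$,*
$$v(p)-u(z^*,p)\le R(\beta)-\lambda\big(H(p)-\beta\big).\tag{5}$$

*Proof.* Both $G$ and $H(Y\mid A)$ are continuous and concave in the joint law. So $R$ is concave on $[0,\log K]$, and it is upper semicontinuous by compactness. It is therefore continuous.

As $R$ is nonincreasing, it has a supergradient $-\lambda\le0$ at $\beta$. For every joint law,
$$G(A,Y)\le R(H(Y\mid A))\le R(\beta)-\lambda\big(H(Y\mid A)-\beta\big).$$
Equivalently, the minimum over $z\in[0,1]$ of
$$E\,\pi_A(Y)-E\,u(z,Y)+\lambda\big(H(Y\mid A)-\beta\big)$$
is at most $R(\beta)$. This expression is continuous, concave in the law and affine in $z$, and both range over compact convex sets. By the minimax theorem, a single $z^*$ makes it at most $R(\beta)$ for all laws. Now let $Y$ have law $p$, and let $A$ be a constant best response to $p$. □

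Fix $\delta\in(0,1/4)$ with $6\delta\le\varepsilon$. By continuity, choose $\beta$ with
$$0<\beta<\min\{\log(1/\alpha),\log K\},\qquad R(\beta)\le R(\log(1/\alpha))+\delta.$$
Take $\lambda$ and $z^*$ from Lemma 3, and $B>0$ with $\lambda K/B\le\delta$.

**Step 1: the advisers.** A *forecast of order $l$* assigns to each word in $X^l$ a distribution on $X$ with positive rational entries. There are countably many forecasts. List them all as $q_3,q_4,\dots$, with repetitions if necessary, so that $q_j$ has order at most $j$.

In period $t$, adviser $j$ recommends the strategy $z^*+\Delta_{j,t}$. The first two advisers recommend the constant actions: $\Delta_{1,t}=-z^*$ and $\Delta_{2,t}=1-z^*$.

For $j\ge3$, let $\hat p_t$ be the distribution that $q_j$ assigns to the profiles just before $t$. Let $y_t\in\{0,1\}$ maximize $u(\cdot,\hat p_t)$, with ties resolved in favor of 0. Define
$$\xi_t=-\log\hat p_t(x_t)-\beta,\qquad W_t=\max_{0\le k\le j}\sum_{i=1}^k\xi_{t-i},\qquad\chi_t=\min\{1,W_t/B\},$$
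and
$$\Delta_{j,t}=(1-\chi_t)(y_t-z^*).$$
Note that $W_t\ge0$, and that $\Delta_{j,t}$ depends only on the previous $2j$ profiles.

**Lemma 4.**

*(a) Let $j\ge3$ and $k\le j$, and fix the profiles before $t$. Then $\Delta_{j,t+k}\ne0$ for at most $e^{B+\beta k}$ words $(x_t,\dots,x_{t+k-1})$.*

*(b) In every environment, some $j$ satisfies $E\,u(z^*+\Delta_{j,t},x_t)\ge V-R(\beta)-2\delta$.*

*Proof.* (a) If $\Delta_{j,t+k}\ne0$, then $W_{t+k}<B$. Hence $\prod_{i=0}^{k-1}\hat p_{t+i}(x_{t+i})>e^{-B-\beta k}$. These products sum to 1 over all words of length $k$.

(b) Let $p_t$ be the law of $x_t$ given all earlier profiles of the two-sided process. By martingale convergence, $p_t^l\to p_t$ almost surely. Hence $V=E\,v(p_t)$ and $EH(p_t^l)\to EH(p_t)$.

Write $I_t=\sum_xp_t(x)\log(p_t(x)/\hat p_t(x))\ge0$. Let a forecast of order $l$ tend to the true conditional law $p_t^l$. Then
$$EI_t\to EH(p_t^l)-EH(p_t),\qquad E\log^2\hat p_t(x_t)\to E\sum_xp_t^l(x)\log^2p_t^l(x)\le\frac{4K}{e^2}<K.$$
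Taking $l$ large, we find a $j\ge3$ with
$$\lambda EI_t+\sqrt{2EI_t}\le\delta,\qquad E\xi_t^2\le K+\beta^2\le2K.$$

Let $\Phi(W)=\int_0^W\min\{1,y/B\}\,dy$ for $W\ge0$, and $\Phi(W)=0$ for $W<0$. This function is nondecreasing, and its derivative is Lipschitz with constant $1/B$. Since $W_{t+1}\le\max\{0,W_t+\xi_t\}$,
$$\Phi(W_{t+1})\le\Phi(W_t)+\chi_t\xi_t+\xi_t^2/(2B).$$
The process $W_t$ is bounded and stationary, so $E\chi_t\xi_t\ge-K/B$. Given the past, $\chi_t$ is known and $\xi_t$ has mean $H(p_t)+I_t-\beta$. Therefore
$$E\,\chi_t\big(H(p_t)-\beta\big)\ge-K/B-EI_t.\tag{6}$$

The recommendation is $\chi_tz^*+(1-\chi_t)y_t$. Since $y_t$ is a best response to $\hat p_t$, we have $v(p_t)-u(y_t,p_t)\le\|p_t-\hat p_t\|_1$. This is at most $\sqrt{2I_t}$ by Pinsker's inequality. Together with (5),
$$v(p_t)-u(z^*+\Delta_{j,t},p_t)\le\chi_t\big[R(\beta)-\lambda(H(p_t)-\beta)\big]+\sqrt{2I_t}.$$
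By (6), $R(\beta)\ge0$ and Jensen's inequality, the right side has expectation at most $R(\beta)+2\delta$. □

**Step 2: combining the advisers.** Fix an integer $J\ge6/\delta$ and let $\eta_j=1/(Jj^2)$, so that $3\sum_j\eta_j\le\delta$. Let $\langle y\rangle_j$ be $y$ rounded toward zero to a multiple of $\eta_j$.

The following procedure starts in period 1. It uses a fixed fictitious sequence of profiles for the periods before that. Set $\omega_{j,t}=M_{j,t}=0$ for $t\le j$, and define
$$M_{j,t}=\big\langle\omega_{j,t}\Delta_{j,t}+(1-\omega_{j,t})M_{j+1,t}\big\rangle_j,\tag{7}$$
$$\omega_{j,t+1}=\Big[\omega_{j,t}+\eta_j\big\langle(\Delta_{j,t}-M_{j+1,t})\,d(x_t)\big\rangle_j\Big]\qquad(t\ge j).\tag{8}$$
In each period, (7) is computed downward from $j=t-1$. It holds trivially for $j\ge t$.

All $\Delta_{j,t}$ and $M_{j,t}$ lie in $[-z^*,1-z^*]$. Each $\omega_{j,t}$ is a multiple of $\eta_j^2$ in $[0,1]$. The procedure plays $z^*+M_{1,t}$, which lies in the finite set $\Gamma=(z^*+\mathbb Z/J)\cap[0,1]$.

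A *plan* is a function $\sigma$ from words to $\Gamma$. Its continuation after a word $w$ is the plan $\sigma^w$ given by $\sigma^w(w')=\sigma(ww')$. The procedure defines a plan $\sigma_*$.

Let $\mathcal F$ be the set of plans that, for every $k$, agree with some continuation of $\sigma_*$ on all words of length at most $k$. This set is compact in the product topology and closed under continuation. Let $n_k$ be the number of distinct restrictions to $X^k$ of plans in $\mathcal F$.

**Lemma 5.**

*(a) For each $j$ there is a constant $C_j$ such that, for every $\sigma\in\mathcal F$, every two-sided sequence of profiles and every $T$,*
$$\sum_{t=1}^Tu(\sigma(x_1\cdots x_{t-1}),x_t)\ge\sum_{t=1}^Tu(z^*+\Delta_{j,t},x_t)-\delta T-C_j.$$

*(b) $\log n_k=O(k^4e^{\beta k})$.*

*Proof.* It suffices to treat continuations of $\sigma_*$.

(a) Consider $T$ consecutive periods of the procedure, none earlier than period $i$. Apply (4) to (8), and allow $\eta_i$ per period for each of the two roundings. This gives
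$$\sum_tM_{i,t}d(x_t)\ge\max\Big\{\sum_t\Delta_{i,t}d(x_t),\ \sum_tM_{i+1,t}d(x_t)\Big\}-\frac1{\eta_i}-3\eta_iT.$$
After the first $2j$ periods of a continuation, this applies to every $i\le j$, and adviser $j$ uses only profiles from the continuation. Chain the inequalities for $i=1,\dots,j$. The claim follows with $C_j=2j+\sum_{i\le j}1/\eta_i$.

(b) Let $k\ge2$, and fix the history before some period $t$. Regard $\Delta_j$, $M_j$ and $\omega_j$ in period $t+|w|$ as functions of the continuation $w$, for $|w|\le k$. Write $\|f\|=\sum_{|w|\le k}|f(w)|$.

For $j>k$, Lemma 4(a) gives $\|\Delta_j\|\le Q:=(k+1)e^{B+\beta k}$. Also $|\omega_j(w)-\omega_{j,t}|\le k\eta_j$, and rounding toward zero does not increase absolute values. So (7) yields
$$\|M_j\|\le(\omega_{j,t}+k\eta_j)Q+(1-\omega_{j,t}+k\eta_j)\|M_{j+1}\|\le(1+2k\eta_j)\max\{Q,\|M_{j+1}\|\}.$$
We have $\|M_j\|=0$ for $j\ge t+k$, and $\sum_{j>k}2k\eta_j\le2/J\le1$. Hence $\|M_{k+1}\|\le3Q$.

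Nonzero values of $M_{k+1}$ have absolute value at least $\eta_{k+1}$. So $M_{k+1}$ is nonzero on at most $3Q/\eta_{k+1}=O(k^3e^{\beta k})$ words. Each such word, with its value, can be described in $O(k)$ bits. Thus, over all $t$ and all histories, there are $\exp O(k^4e^{\beta k})$ possibilities for $M_{k+1}$.

By (7) and (8), the function $M_1$ on words of length at most $k$ is determined by $M_{k+1}$ together with:

- the $2k$ profiles before $t$;
- the weights $\omega_{1,t},\dots,\omega_{k,t}$;
- the number $\min\{t,k\}$.

These further data take $\exp O(k\log k)$ values. □

**Step 3: writing a plan into the strategy.** Choose $\gamma$ with $\alpha<\gamma<e^{-\beta}$. For small $r>0$ let $r_k=r^{\gamma^{-k}}$, $k\ge0$. Then $r_{k-1}=r_k^\gamma$ and $r_{k+1}^\alpha=r_k^{\alpha/\gamma}$.

Let $\nu=1-\max\{\gamma,\alpha/\gamma\}>0$. By Lemma 5(b), $\gamma^k\log(2n_k)$ is bounded. So we can fix $r\le1/(4J)$ such that $2n_k\le r_k^{-\nu}$ for all $k\ge1$. It follows that
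$$2n_kr_k\le\min\{r_{k-1},\ r_{k+1}^\alpha\}\qquad(k\ge1).\tag{9}$$

Number the restrictions to $X^k$ from $0$ to $n_k-1$, and let $i_k(\sigma)$ be the number given to the restriction of $\sigma$. The *code* of $\sigma\in\mathcal F$ is
$$\zeta(\sigma)=\delta+(1-3\delta)\sigma(\emptyset)+\sum_{k\ge1}i_k(\sigma)r_k.$$
By (9), $(n_l-1)r_l\le n_lr_l-n_{l+1}r_{l+1}$. Hence
$$0\le\sum_{l\ge k}i_l(\sigma)r_l\le n_kr_k\le r_{k-1}/2\qquad(k\ge1).\tag{10}$$
In particular $\zeta$ is continuous, and
$$\zeta(\sigma)\in[\delta,1-\delta],\qquad|\zeta(\sigma)-\sigma(\emptyset)|\le2\delta.\tag{11}$$

**Lemma 6.** *The map $\zeta$ is one-to-one. For each $x\in X$, the map $f_x(\zeta(\sigma))=\zeta(\sigma^x)$ of the compact set $Z=\zeta(\mathcal F)$ into itself is α-Hölder with constant $C=(2/r_1)^\alpha$.*

*Proof.* Let $k$ be the length of a shortest word on which $\sigma$ and $\sigma'$ differ. The terms of index $k$ in their codes differ by at least $r_k$. For $k=0$ this holds because $(1-3\delta)/J\ge r_0$. By (10),
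$$|\zeta(\sigma)-\zeta(\sigma')|\ge r_k/2.$$
This proves that $\zeta$ is one-to-one, and it gives the Hölder bound when $k\le1$.

If $k\ge2$, the two continuations after $x$ agree on words of length at most $k-2$. By (10) and (9), their codes differ by at most
$$n_{k-1}r_{k-1}\le r_k^\alpha\le2^\alpha|\zeta(\sigma)-\zeta(\sigma')|^\alpha.\qquad\square$$

**Step 4: the rule.** Define $b$ as follows.

- On $Z$, let $b(z,a,x)=f_x(z)$ for both actions.
- Below $\min Z$ and above $\max Z$, use the value at the nearest point of $Z$.
- On a gap $(z_-,z_+)$ of $Z$, let $b(\cdot,1,x)$ equal $f_x(z_-)$ on the left half and move linearly to $f_x(z_+)$ on the right half. Let $b(\cdot,2,x)$ move linearly from $f_x(z_-)$ to $f_x(z_+)$ on the left half and equal $f_x(z_+)$ on the right half.

The slopes on a gap are at most $2C(z_+-z_-)^{\alpha-1}$ in absolute value. So both maps are α-Hölder there with constant $2C$. Any interval splits into at most three parts, each of which has both endpoints in $Z$ or has no interior point in $Z$. Hence $b$ is α-Hölder with constant $5C$.

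All values of $b$ lie in $[\delta,1-\delta]$. So from period 2 on, each action has probability at least $\delta$. At every $z$, at least one of the two actions leads into $Z$, whatever the profile. Thus the first period $T_0$ in which the strategy lies in $Z$ satisfies $ET_0\le2+1/\delta$.

From period $T_0$ on, the strategy is the code of the successive continuations of one plan in $\mathcal F$. By (11) and Lemma 5(a), along every path and for every $j$,
$$\sum_{t=1}^Tu(z_t,x_t)\ge\sum_{t=1}^Tu(z^*+\Delta_{j,t},x_t)-3\delta T-C_j-T_0.$$
Taking expectations and using stationarity,
$$U(b,z_1)\ge E\,u(z^*+\Delta_{j,t},x_t)-3\delta.$$
Advisers 1 and 2 give $U\ge V_0-3\delta$. The adviser in Lemma 4(b) gives
$$U\ge V-R(\beta)-5\delta\ge V-R(\log(1/\alpha))-6\delta.\qquad\square$$

### Proof of Proposition 4

Let $\beta=\log(1/\alpha)$. As before, we may assume that $\beta<\log K$. Follow the proof of Proposition 1 with $10\delta\le\varepsilon$.

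Lemma 1 holds for the play that starts at any date $t$, with a bound independent of $t$. To see this, partition $[0,1]^D$ into cubes instead of intervals, and count the map $\psi$ as one more Hölder step. The logarithm of the number of cubes is $O(Dk\alpha^{-k})$.

The net now depends on $t$. Call $t$ *bad* for the labels if part 3 of Lemma 2 fails for that net at some regular state. For large $n$, each date is bad with probability at most $\delta/3$, and parts 1 and 2 hold at all regular states with probability above $1/2$.

By Fatou's lemma, the lower density of the bad dates has expectation at most $\delta/3$. It is therefore at most $\delta$ with probability at least $2/3$. Fix labels for which this holds together with parts 1 and 2.

Inequality (2) holds at every date $t$ that is not bad, for every initial memory. Hence $U\le v(\bar p)+5\delta$. By (3),
$$V-U\ge G(A,Y)-7\delta\ge R(\beta)-8\delta.\qquad\square$$
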